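# Intermediate outcomes can remove bias from informative, non-anticipating dropout in linear longitudinal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects often leave a trial because of what has happened to them since their last visit. Such dropout is not missing at random, and it can bias both complete-case ANCOVA and mixed models for repeated measures (MMRM). We determine how much of this bias intermediate outcomes can remove when the dropout rule is unknown.

First, suppose the Gaussian linear model holds with sub-Gaussian covariates, dropout is driven by information that is jointly Gaussian with the errors, and completion rates given baseline are bounded away from zero. The asymptotic bias of MMRM with time-by-covariate interactions is then bounded, up to a constant and a logarithmic factor, by the gap between the subject's and the analyst's forecasts of the final outcome. No estimator has worst-case error of smaller order than this gap. For a continuous Gaussian outcome process and dropout that cannot anticipate its future, the worst-case bias vanishes as visits become frequent if and only if information about the final outcome accrues continuously from zero.

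Second, suppose the outcome is measured without error and has linear drift and bounded volatility, and that the regressors are nondegenerate among completers. With $N$ visits in total and a common schedule, the best attainable error is $N^{-1/4}$ up to a logarithmic factor. If visit frequency can be randomized without affecting outcomes or dropout, the best attainable error has exact order $(\log N)/\sqrt N$. An average of at most six visits per subject achieves it.

## 1 Introduction

Many trials measure their outcome repeatedly even though only the treatment effect at the last visit is of interest. One motive is the hope that the earlier measurements will compensate for dropout. The standard way to use them is a mixed model for repeated measures (MMRM) [1].

Schuler [2] compared MMRM with complete-case ANCOVA when dropout depends only on treatment and baseline covariates. That paper found no extra protection from the longitudinal analysis, and it left open how the biases compare when neither method is unbiased. A correctly specified MMRM is also consistent when dropout depends on recorded outcomes, that is, when data are missing at random (MAR) [3]. Later work covers misspecification under completely random dropout [4], local departures from it [5], and sparsely sampled Gauss–Markov processes under MAR [6].

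None of this covers a subject who gets worse between visits and therefore does not come back. That subject's data are missing not at random (MNAR). The usual responses are to posit a model for dropout or for the missing values [7, 8], or to track down a sample of the dropouts [9]. The bias of mixed models has been calculated for particular MNAR mechanisms [10]. MMRM is known to be consistent under the global null when observation probabilities are proportional across arms [11]. Minimax rates are known for means when a fixed fraction of the missingness is arbitrary [12].

Here we leave the dropout rule unspecified and restrict only the information it may use. The leading case is *non-anticipating* dropout, where leaving by time $t$ may depend in any way on the course of the disease up to time $t$. It is known that ignorability in continuous time need not survive discrete observation [13], and the resulting bias has been studied as a function of grid size in a linear model for time-varying treatment [14]. We are not aware of earlier results that bound the bias of MMRM over all such dropout rules, or that identify the best visit schedule against them.

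We prove two results. In the Gaussian linear model, one number computed from covariances governs the bias of MMRM and the worst-case error of every competitor (Section 3). For outcomes with linear drift, we find the exact minimax rate over all estimators and all prespecified ways of allocating visits (Section 4). This rate is a logarithm away from the parametric one, and no common schedule attains it.

The design in Section 4 borrows the multilevel idea from Monte Carlo simulation [15, 16]. A similar contrast between the exponents $1/4$ and $1/2$ is known for numerical integration over paths [17]. In our problem the dynamics and the stopping rule are unknown, and nothing is seen after stopping. Martingale arguments for dropout also appear in [18].

## 2 Estimators

**Notation.** Subjects are independent and identically distributed. Each has $K$ baseline covariates $X$ and a treatment $W\in\{0,1\}$, assigned independently of $X$ with probability $\pi_1\in(0,1)$. Let $Z=(1,X^\top,W)^\top$, with $\mathbb E[ZZ^\top]$ nonsingular. Through Section 3 the outcomes follow

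$$Y_j=Z^\top\beta_j+\epsilon_j,\quad j=1,\dots,J,\qquad \epsilon\sim\mathcal N(0,\Sigma),\tag{1}$$

where $\Sigma$ is any positive definite matrix and $\epsilon$ is independent of $Z$. The effect $\tau$ is the coefficient of $W$ in $\beta_J$, and $\sigma^2=\Sigma_{JJ}$. Let $R_1\ge\dots\ge R_J$ indicate attendance, so that $T=\sum_jR_j$ is the last visit attended.

**Dropout.** Before visit $j$ the analyst has seen $\mathcal F_{j-1}=\sigma(Z,Y_1,\dots,Y_{j-1})$. The subject may know more. Let $U_j$ be the collection of unrecorded variables that become available to the subject by visit $j$, and let $\zeta$ be any further randomness. We assume that $(\epsilon,U_1,\dots,U_J)$ is a centered Gaussian family independent of $(Z,\zeta)$, and that

$$R_j\ \text{ is measurable with respect to }\ \mathcal G_j=\sigma(\mathcal F_{j-1},U_1,\dots,U_j,\zeta).\tag{2}$$

Empty $U_j$ give MAR. Taking $U_j=\epsilon_j$ lets attendance depend on the value about to be measured, as in [7, 8]. Taking $U_1=\epsilon$ allows every MNAR rule.

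**ANCOVA.** Complete-case ANCOVA regresses $Y_J$ on $Z$ among subjects with $R_J=1$. We write $\tau^{\rm cc}$ for the large-sample limit of its treatment coefficient.

**MMRM⊗.** As in [2], MMRM⊗ fits (1) to all recorded outcomes by maximum likelihood, with visit-specific coefficients and unstructured $\Sigma$, ignoring the dropout rule. We write $\tau^\otimes$ for the large-sample limit of its estimate of $\tau$, with $J$ held fixed.

## 3 Sensitivity to dropout

### 3.1 Theory

Both the subject and the analyst can forecast the final outcome. Define the *forecast gap* $\gamma$ by

$$g_j=\mathbb E[Y_J\mid\mathcal G_j]-\mathbb E[Y_J\mid\mathcal F_{j-1}],\qquad \gamma^2=\max_j\mathbb E[g_j^2].$$

It depends only on the covariances of $(\epsilon,U)$ and lies between $0$ and $\sigma$. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

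**Theorem 1.** *Assume (1) and (2). Suppose that $\|a^\top Z\|_{\psi_2}\le\kappa\|a^\top Z\|_2$ for all $a$, and that $P(T<J\mid Z)\le\delta\le\delta_0<1$. Then*

$$|\tau^\otimes-\tau|\le C\,\delta\log(e/\delta)\;\gamma\sqrt{\log(e\sigma/\gamma)},$$

*where the right side is zero if $\gamma=0$. The constant $C$ depends only on $\delta_0$, $\kappa$ and $\pi_1$.*

The constant does not depend on the number of visits, the covariance matrix or the dropout rule. No positivity in the outcomes is required. For example, every subject whose outcome crosses a threshold may leave.

The intuition is that MMRM⊗ fills in a missing final outcome with a forecast made at the last attended visit. Filling it in with the subject's own forecast at the time of leaving would cause no bias, by optional stopping, and the two forecasts differ by about $\gamma$. The difficulty is that MMRM⊗ learns its forecasts from $J$ chained regressions, each fit to a differently selected sample. Appendix B shows that their errors do not accumulate.

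The next result shows that $\gamma$ is the right quantity for every covariance structure.

**Theorem 2.** *Fix $\delta\in(0,1)$, and consider trials satisfying (1), (2) and $P(T<J\mid Z)=\delta$.*

*(a) For any covariance of $(\epsilon,U)$ with $\gamma>0$, there are two such trials with identically distributed observed data and effects $\pm2\gamma\,\Phi^{-1}\{(1+\delta)/2\}$. Hence at any sample size, any estimator errs by at least $\sqrt{2\pi}\,\delta\gamma$ with probability at least $1/2$ in one of them.*

*(b) For any covariance with $\sigma_*^2=\operatorname{Var}\mathbb E[\epsilon_J\mid\mathcal G_J]>0$, some dropout rule gives*
$$|\tau^{\rm cc}-\tau|=2\sigma_*\,\varphi\{\Phi^{-1}(1-\delta)\}/(1-\delta).$$

*(c) Let $U_j=\epsilon_j=B(j/J)$ for a standard Brownian motion $B$, so that $\sigma=1$ and $\gamma=J^{-1/2}$. There are dropout rules for which, as $J\to\infty$,*
$$|\tau^\otimes-\tau|\sim2\log\{1/(1-\delta)\}\sqrt{2(\log J)/J}.$$

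At a fixed dropout rate, MMRM⊗ is therefore minimax up to the square root of a logarithm. By (c), that factor cannot be removed from Theorem 1. Complete-case ANCOVA is exposed to everything subjects learn during the trial. MMRM⊗ is exposed only to what they know beyond their records.

Now let $S$ be a centered Gaussian process on $[0,1]$ with continuous paths, representing the course of the disease. For visits at $0<t_1<\dots<t_J=1$, put

$$\epsilon_j=S(t_j)+\omega e_j,\qquad U_j=\{S(t):t\le t_j\},\tag{3}$$

where $\omega\ge0$ and the $e_j$ are independent standard normal measurement errors. Condition (2) now allows every non-anticipating dropout time. Let

$$v(t)=\operatorname{Var}\mathbb E[S(1)\mid S(s),\,s\le t].$$

**Corollary 3.** *Assume (3), with $\Sigma$ nonsingular and covariates as in Theorem 1. Fix $\delta\in(0,1)$, and take worst cases over all coefficients $\beta_j$ and all rules (2) with $P(T<J\mid Z)\le\delta$.*

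*If $v$ is continuous and $v(0)=0$, the worst-case asymptotic bias of MMRM⊗ tends to zero as the largest spacing of $0,t_1,\dots,t_J$ tends to zero. Otherwise the worst-case error of every estimator is bounded away from zero, uniformly over schedules and sample sizes.*

The process need not be Markov. For ANCOVA, Theorem 2(b) applies with $\sigma_*^2=\operatorname{Var}S(1)$ regardless of the schedule.

### 3.2 Examples

**Dropout that depends on the current value.** If $U_j=\epsilon_j$, then $\gamma$ is the largest absolute entry in the last row of the lower Cholesky factor of $\Sigma$.

**Markov progression.** Suppose $S$ is Markov, $\omega=0$, and $v$ is continuous with $v(0)=0$. Then $\mathbb E g_j^2=v(t_j)-v(t_{j-1})$, where $t_0=0$. The gap is smallest when visits are equally spaced on the scale of $v$, which gives $\gamma=\sigma/\sqrt J$.

**Measurement error.** Suppose $S$ is Brownian motion, $t_j=j/J$ and $\omega>0$. Then $p_j=\mathbb Eg_j^2$ obeys the Kalman recursion

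$$p_1=1/J,\qquad p_{j+1}=p_j+1/J-p_j^2/(p_j+\omega^2).$$

The sequence rises by decreasing steps toward a fixed point $p\sim\omega/\sqrt J$. Its $J$th step is at most $p/J$, so $p_J^2\ge\omega^2(1-p)/J$. Thus $\gamma\sim\omega^{1/2}J^{-1/4}$.

## 4 Efficiency

### 4.1 Setup

For a Brownian outcome, pushing the worst-case bias below sampling error requires about as many visits per subject as there are subjects. We now ask whether a better design can avoid this cost.

Let $Y(t)$ be the outcome at time $t\in[0,1]$, and put $x(t)=(Z^\top,Y(t))^\top$. The baseline vector $x(0)$ is always recorded, and $W$ is independent of $(X,Y(0))$. The effect is $\tau=\mathbb E[Y(1)\mid W=1]-\mathbb E[Y(1)\mid W=0]$. A visit at time $t$ records $Y(t)$ if and only if $t<D$, where $D$ is the dropout time.

Let $\mathcal P$ be the class of laws that satisfy the following conditions for some filtration $(\mathcal G_t)$, with $x(0)$ measurable at time zero.

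1. We have $dY(t)=a(t)^\top x(t)\,dt+b(t)\,dB(t)$, where $B$ is a Brownian motion for the filtration. The function $a$ is deterministic and measurable, $b$ is progressively measurable, and $|a|,|b|\le\kappa$.
2. The dropout time $D$ is a stopping time.
3. We have $\mathbb E|x(0)|^4\le\kappa$, and $\mathbb E[1\{D>1\}x(t)x(t)^\top]\succeq\kappa^{-1}I$ for all $t$.

The drift, the volatility and the dropout rule are all unknown. The outcome need not be Gaussian.

A *design with budget $N$* gives each subject a nonempty finite schedule in $(0,1]$, with at most $N$ scheduled visits in total. Schedules may be random but are chosen independently of the data. Unless we say otherwise, the schedule does not change the law of a subject's outcomes and dropout time.

### 4.2 Theory

**Theorem 4.** *Fix $K$ and $\pi_1$, and fix $\kappa$ sufficiently large in terms of them. There are constants $0<c<C$ such that the following hold for all large $N$.*

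*(a) Over all designs with budget $N$ and all estimators,*

$$c\,\frac{\log N}{\sqrt N}\le\inf_{\text{design},\,\hat\tau}\ \sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau|\le C\,\frac{\log N}{\sqrt N}.$$

*The upper bound is attained with at most six visits per subject on average and without recording $D$. The lower bound holds even if dropout times in $[0,1]$ are recorded, the outcome is Brownian motion with constant drift in each arm, and the dropout hazard is at most $2$.*

*(b) If all subjects must share one nonrandom schedule, the minimax risk lies between $cN^{-1/4}$ and $CN^{-1/4}\sqrt{\log N}$. The same bounds hold over all designs if the dropout rule is allowed to depend on the assigned schedule.*

The reason for the difference is that a closely monitored subject can be analyzed twice: once with all visits, and once with every other visit deleted. The two analyses differ very little, so a few such subjects reveal how the bias changes when the visit frequency doubles. Adding these changes across frequencies corrects a large cohort that is seen only at the end of the trial.

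The logarithm is unavoidable because dropout can respond slightly to recent changes on each of about $\log N$ time scales.

### 4.3 An optimal design and estimator

The *level-$\ell$ schedule* has visits at the multiples of $2^{-\ell}$ in $(0,1]$. Let $L=2k$ be the largest even integer with $6\cdot2^L\le N$. Assign subjects at random to the following cohorts.

| Cohort | Subjects | Level | Cohort average |
|---|---|---|---|
| Main | $2^L$ | $0$ | $\mathbb P_0$ |
| Correction $\ell=1,\dots,L$ | $\lceil2^{L-\ell}/L\rceil$ | $\ell$ | $\mathbb P_\ell$ |
| Two pilots | $2^k$ each | $k$ | $\mathbb P',\mathbb P''$ |

This uses at most $6\cdot2^L$ visits and at least $2^L$ subjects.

Let $\Theta$ be the set of functions $\theta:[0,1]\to\mathbb R^{K+3}$ that have Lipschitz constant $\kappa e^\kappa$ and satisfy $\theta(1)=(0,\dots,0,1)^\top$. We regard $\theta(t)^\top x(t)$ as a forecast of $Y(1)$. Let $T_\ell$ be the last time attended on the level-$\ell$ schedule, or $0$ if there is none. Let $\lfloor t\rfloor_\ell$ be $t$ rounded down to a multiple of $2^{-\ell}$. Define

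$$F(s,s';\theta)=x(s)\{\theta(s')^\top x(s')-\theta(s)^\top x(s)\},\qquad f_\ell(t,\theta)=F(\lfloor t\rfloor_\ell\wedge T_\ell,\,T_\ell;\,\theta).$$

A subject at level $\ell$ supplies both $f_\ell$ and $f_{\ell-1}$. With $\mathcal T=\{0,2^{-k},\dots,1-2^{-k}\}$, the estimator has three steps.

1. Solve $\mathbb P'f_k(t,\bar\theta)=0$ for $t\in\mathcal T$, with $\bar\theta(1)=(0,\dots,0,1)^\top$. This is a backward sequence of least-squares regressions. Let $\tilde\theta$ be a member of $\Theta$, linear between grid points, that is closest to $\bar\theta$ in maximum distance over $\mathcal T$.
2. Compute
$$\hat\Psi(t)=\mathbb P_0f_0(t,\tilde\theta)+\sum_{\ell=1}^L\mathbb P_\ell\{f_\ell(t,\tilde\theta)-f_{\ell-1}(t,\tilde\theta)\}.$$
3. Solve $\mathbb P''f_k(t,\hat u)=-\hat\Psi(t)$ for $t\in\mathcal T$, with $\hat u(1)=0$. Let $\hat\tau$ be the $W$ coordinate of $\tilde\theta(0)+\hat u(0)$, truncated to $[-\kappa e^\kappa,\kappa e^\kappa]$.

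If either linear system is singular, set $\hat\tau=0$.

## 5 Discussion

Intermediate outcomes protect against dropout well beyond MAR. In the Gaussian model, MAR is a case of zero forecast gap, and the bias of MMRM⊗ grows in near proportion to the gap. Trialists can shrink the gap through the visit schedule without modeling why subjects leave.

Section 3 assumes that the outcome model is correct, and it concerns asymptotic bias at a fixed number of visits. Its constant is not optimized and grows quickly as $\delta_0$ approaches one. The value of $\gamma$ rests on an assumption about what subjects know. If they can act on unrecorded prognostic information before their first visit, frequent later visits cannot remove the resulting bias.

Section 4 assumes error-free measurement and a drift that is linear in the baseline variables and the current outcome. Part (a) of Theorem 4 also needs monitoring to leave dropout unchanged, and part (b) shows that this cannot be dispensed with. Passive sensors are a more natural setting for it than clinic visits, particularly since the highest level calls for order $N$ measurements on one subject.

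We have not studied finite-sample performance by simulation, and a factor $\sqrt{\log N}$ remains open in Theorem 4(b). The best design under measurement error is also open.

## A Additional notation and tools

We write $\|\cdot\|_q$ for the $L^q$ norm. Constants $c,C$ may change from line to line. They depend only on $(\delta_0,\kappa,\pi_1)$ in Appendix B, and only on $(\kappa,K,\pi_1)$ in Appendix C. We use four standard facts.

**Small events.** If $P(A)\le\delta$, then $\|\xi1_A\|_2\le C\|\xi\|_{\psi_2}\sqrt{\delta\log(e/\delta)}$.

**Dudley's inequality** [19, Corollary 2.2.5]. Suppose $\|\xi_s-\xi_t\|_{\psi_2}\le d(s,t)$ on a finite metric space with covering numbers $\mathcal N(r)$. Then

$$\Big\|\max_{s,t}|\xi_s-\xi_t|\Big\|_{\psi_2}\le C\int_0^{\rm diam}\sqrt{\log\{1+\mathcal N(r)\}}\,dr.$$

**Nemirovski's inequality** [20]. For the average $\bar\xi$ of $m$ independent copies of $\xi\in\mathbb R^p$,

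$$\mathbb E\max_i|\bar\xi_i-\mathbb E\xi_i|^2\le C\,\frac{\log(2p)}m\,\mathbb E\max_i\xi_i^2.$$

**Two-point bound.** If two laws for the data are within total variation $1/2$ and their effects differ by $\Delta$, every estimator has mean absolute error at least $\Delta/4$ under one of them.

## B Maximum likelihood and dropout bias

### B.1 The limit of MMRM⊗

Let $V_j$ be the linear span of the coordinates of $Z$ and $Y_1,\dots,Y_j$. Under the assumptions of Theorem 1, every $v\in V_J$ satisfies

$$\|v\|_{\psi_2}\le C\|v\|_2,\qquad\mathbb E[R_jv^2]\ge c\|v\|_2^2\quad\text{for all }j.\tag{4}$$

The first bound holds because $v$ is the orthogonal sum of an element of $V_0$ and a centered normal variable.

For the second, condition on $Z$. Then $v$ is normal or constant, with second moment $r^2$, say. If it is not constant, its density on $[-r/3,r/3]$ is at most $1/r$. Indeed, either its standard deviation is at least $r/2$, or its mean is at least $r/2$ away from that interval. Hence $P(|v|<pr/4\mid Z)\le p/2$, where $p=1-\delta_0$. Since $P(R_J=1\mid Z)\ge p$, we get $\mathbb E[R_Jv^2\mid Z]\ge p^3r^2/32$.

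For $\xi\in L^2$, let $Q_j\xi$ be the $v\in V_{j-1}$ that minimizes $\mathbb E[R_j(\xi-v)^2]$. The map $Q_j$ is linear and depends on $\xi$ only through $R_j\xi$. By (4), $\|Q_j\xi\|_2\le C\|R_j\xi\|_2$.

Under monotone dropout, the likelihood factors into the regressions of each $Y_j$ on $(Z,Y_1,\dots,Y_{j-1})$, whose parameters vary freely [21]. Each is fit by least squares among subjects with $R_j=1$. The fitted forecasts of $Y_J$ therefore converge to

$$m_J^*=Y_J,\qquad m^*_{j-1}=Q_jm_j^*,$$

and $\tau^\otimes$ is the coefficient of $W$ in $m_0^*$.

### B.2 A maximal inequality for regressions in selected samples

**Lemma 1.** *Under the assumptions of Theorem 1, every $\xi\in L^2$ satisfies $\|\max_j|Q_j\xi|\|_{\psi_2}\le C\|\xi\|_2$.*

*Proof.* Take $\|\xi\|_2=1$ and $r\in(0,1]$. Divide the visits into at most $1+r^{-4}$ consecutive runs, within each of which $\mathbb ER_j$ varies by at most $r^4$.

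Let $a$ be the first visit in the run containing $j$. Let $Q_j^a\xi$ be the least-squares fit in $V_{j-1}$ with weight $R_a$ in place of $R_j$, and put $v=Q_j\xi-Q^a_j\xi$. The two sets of normal equations, Hölder's inequality and (4) give

$$c\|v\|_2^2\le\mathbb E[R_j(\xi-Q_j^a\xi)v]=-\mathbb E[(R_a-R_j)(\xi-Q_j^a\xi)v]\le\|R_a(\xi-Q_j^a\xi)\|_2\;r\,\|v\|_4\le Cr\|v\|_2.$$

Thus $\|v\|_2\le Cr$.

For fixed $a$, the $Q_j^a\xi$ are projections onto nested spaces in a single inner product. Hence

$$\mathbb E[R_a(Q_j^a\xi-Q_i^a\xi)^2]=|s_j-s_i|,\qquad s_j=\mathbb E[R_a(Q_j^a\xi)^2]\in[0,1].$$

By (4), they can be covered by $1+r^{-2}$ balls of $L^2$ radius $Cr$.

The set $\{0,Q_1\xi,\dots,Q_J\xi\}$ therefore has diameter at most $C$ and is covered by $5r^{-6}$ balls of radius $Cr$. Apply (4) and Dudley's inequality. ∎

### B.3 Proof of Theorem 1

Write $m_j=\mathbb E[Y_J\mid\mathcal F_j]\in V_j$ and $M_j=\mathbb E[Y_J\mid\mathcal G_j]=m_{j-1}+g_j$, with $M_{J+1}=Y_J$. The $g_j$ are centered and jointly Gaussian. Define

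$$\xi=m_T^*-M_{T+1}.$$

This is the difference between the fitted forecast and the subject's forecast on leaving. It vanishes for completers.

**An equation for $\xi$.** Let $v\in V_{j-1}$. The normal equations give

$$\mathbb E[R_j(m_T^*-m_{j-1}^*)v]=\sum_{i\ge j}\mathbb E[R_i(m_i^*-m_{i-1}^*)v]=0.$$

Since $R_iv$ is $\mathcal G_i$-measurable for $i\ge j$, we also have

$$\mathbb E[R_j(M_{T+1}-M_j)v]=\sum_{i\ge j}\mathbb E[R_i(M_{i+1}-M_i)v]=0.$$

Subtracting shows that $m^*_{j-1}=Q_j\xi+Q_jM_j$. Equivalently,

$$m_{j-1}^*-m_{j-1}=Q_j(\xi+g_j).\tag{5}$$

It follows that

$$\xi=Q_j\xi+(Q_jg_j-g_j)\quad\text{on }\{T=j-1\}.\tag{6}$$

**The last term in (6).** Put $H=\max_j|Q_jg_j-g_j|$. The sequences $M_j-m_0$ and $m_{j-1}-m_0$ have orthogonal increments and second moments at most $\sigma^2$. Therefore

$$\|g_j-g_i\|_2^2\le2|s_j-s_i|,\qquad s_j=\|M_j-m_0\|_2^2+\|m_{j-1}-m_0\|_2^2\in[0,2\sigma^2].$$

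So $\{0,g_1,\dots,g_J\}$ has $L^2$ diameter at most $2\gamma$ and covering numbers at most $2+4\sigma^2/r^2$.

The map $\Gamma(g)=|g|+\max_i|Q_ig|$ is pointwise a seminorm. For $g,g'$ in this set, Lemma 1 and normality give $\|\Gamma(g)-\Gamma(g')\|_{\psi_2}\le C\|g-g'\|_2$. Since $H\le\max_j\Gamma(g_j)$, Dudley's inequality yields

$$\|H\|_{\psi_2}\le C\gamma\sqrt{\log(e\sigma/\gamma)}.\tag{7}$$

**Solving (6).** Let $A=\{T<J\}$ and $\bar H=\|H1_A\|_2$. Fix $h>0$ and set $j_0=0$. Let $j_{i+1}$ be the first $j>j_i$ with $P(j_i<T\le j)>h$, or $J$ if there is none. This reaches $J$ in at most $1+1/h$ steps, and $P(j_i<T<j_{i+1})\le h$ at each step.

Put $\alpha_i=\|\xi1\{T\ge j_i\}\|_2$ and $\alpha_i'=\|\xi1\{T>j_i\}\|_2$. For $j>j_i$ we have $Q_j\xi=Q_j(\xi1\{T>j_i\})$. Apply (6) on $\{j_i<T<j_{i+1}\}$, using Hölder's inequality and Lemma 1, and then apply it on $\{T=j_i\}$. This gives

$$\alpha_i'\le\alpha_{i+1}+Ch^{1/4}\alpha_i'+\bar H,\qquad\alpha_i\le C\alpha_i'+\bar H.$$

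Choose $h$ so that $Ch^{1/4}\le1/2$. Then $\alpha_i\le C(\alpha_{i+1}+\bar H)$. The last $\alpha_i$ is zero, and the number of steps does not depend on $J$. Hence

$$\|\xi\|_2\le C\bar H.\tag{8}$$

**The bias.** Let $v=m_0^*-m_0\in V_0$. By (4), (5) and $\mathbb E[g_1v]=0$,

$$c\|v\|_2^2\le\mathbb E[R_1\xi v]-\mathbb E[(1-R_1)g_1v]\le(\|\xi\|_2+\|g_11_A\|_2)\,\|v1_A\|_2.$$

The small-event bound, (7) and (8) now give

$$\|v\|_2\le C\delta\log(e/\delta)\,\gamma\sqrt{\log(e\sigma/\gamma)}.$$

Since $W$ is independent of $X$, we have $|\tau^\otimes-\tau|\le\|v\|_2/\sqrt{\pi_1(1-\pi_1)}$. ∎

### B.4 Proof of Theorem 2

**(a)** We retain the common part of two densities, a standard device in lower bounds for contaminated or missing data (see [12]).

Choose $j$ with $\|g_j\|_2=\gamma$. Put $e=g_j/\gamma$ and $d=\operatorname{Cov}(\epsilon,e)$, so that $d_i=0$ for $i<j$ and $d_J=\gamma$. Let $z=\Phi^{-1}\{(1+\delta)/2\}$. In the two trials, set

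$$\mu=\pm z(2W-1),\qquad Y=\epsilon+\mu d.$$

Their effects are $\pm2z\gamma$. Write $\tilde e=e+\mu$. Then $Y=(\epsilon-ed)+\tilde ed$, and $\epsilon-ed$ is independent of $(Z,\tilde e)$.

Everyone attends the visits before $j$. With probability $\min\{1,\exp(-2\mu\tilde e)\}$ a subject attends all remaining visits, and otherwise attends none of them. This rule satisfies (2).

Given $Z$, the subdensity of $\tilde e$ among completers is $\min\{\varphi(\cdot-z),\varphi(\cdot+z)\}$ in both trials. It has mass $1-\delta$. Dropouts reveal only coordinates of $\epsilon-ed$. The observed laws therefore coincide. Finally, $2z\ge\sqrt{2\pi}\,\delta$.

**(b)** Let $z=\Phi^{-1}(1-\delta)$. Let a subject miss only the last visit, and do so exactly when $(2W-1)(M_J-m_0)>\sigma_*z$. Then

$$\mathbb E[\epsilon_J\mid Z,R_J=1]=-(2W-1)\,\sigma_*\varphi(z)/(1-\delta),$$

which gives the claim.

**(c)** Choose $z$ with $\Phi(z)^J=1-\delta$. Let the first missed visit be the first $j$ with $(2W-1)\sqrt J(\epsilon_j-\epsilon_{j-1})>z$, where $\epsilon_0=0$. Independence of the increments gives

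$$Q_j\epsilon_j=\epsilon_{j-1}-(2W-1)J^{-1/2}\varphi(z)/\Phi(z).$$

Iterating, $\tau^\otimes-\tau=-2\sqrt J\,\varphi(z)/\Phi(z)$. The result follows from

$$1-\Phi(z)\sim J^{-1}\log\{1/(1-\delta)\},\qquad\varphi(z)\sim z\{1-\Phi(z)\},\qquad z\sim\sqrt{2\log J}.\qquad∎$$

### B.5 Proof of Corollary 3

For $t<1$, let $v_J(t)$ be the variance of the projection of $S(1)$ onto the span of $\{\epsilon_j:t_j\le t\}$. Both $v$ and $v_J$ are nondecreasing, and $0\le v_J\le v$. With $t_0=0$,

$$\mathbb Eg_j^2=v(t_j)-v_J(t_{j-1}).$$

Fix $t\in(0,1)$. By mean-square continuity, $\mathbb E[S(1)\mid S(s),s\le t]$ is an $L^2$ limit of finite combinations of values $S(s)$ with $0<s<t$. As the spacing shrinks, each such value is an $L^2$ limit of averages of nearby $\epsilon_j$. Hence $v_J(t)\to v(t)$.

If $v$ is continuous with $v(0)=0$, monotonicity makes this convergence uniform on $[0,1)$. Then $\gamma\to0$, and Theorem 1 applies.

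If $v(0)>0$, then $\gamma^2\ge v(0)$ for every schedule. If $v$ has a jump of size $\Delta$, then $\gamma^2\ge\Delta/2$ for every schedule. In either case Theorem 2(a) applies. ∎

## C Efficiency

### C.1 Regularity of the paths

Let $\theta_0$ solve $\dot\theta_0(t)=-\theta_{0,Y}(t)a(t)$ with $\theta_0(1)=(0,\dots,0,1)^\top$, where $\theta_{0,Y}$ denotes the last coordinate. Then $|\theta_{0,Y}|\le e^\kappa$, so $\theta_0\in\Theta$.

Moreover, $d\{\theta_0^\top x\}=\theta_{0,Y}\,b\,dB$. Thus $\theta_0(t)^\top x(t)$ is a square-integrable martingale ending at $Y(1)$, and $\tau$ is the $W$ coordinate of $\theta_0(0)$.

Put $T_\infty=D\wedge1$ and $f_\infty(t,\theta)=F(t\wedge T_\infty,T_\infty;\theta)$. Optional stopping gives

$$\mathbb Ef_\infty(t,\theta_0)=0\quad\text{for every }t.\tag{9}$$

Let $x_*=\sup_t|x(t)|$. The Burkholder and Gronwall inequalities give $\mathbb Ex_*^4\le C$. We also have $|f_\ell(t,\theta)|\le2x_*^2\|\theta\|_\infty$.

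**Lemma 2.** *Let $\theta$ belong to $\Theta$ or be a difference of two members of $\Theta$. For all $t$ and all $\ell\ge1$,*

$$\mathbb E|f_\ell(t,\theta)-f_\infty(t,\theta)|\le C\big(\|\theta\|_\infty\sqrt{\ell2^{-\ell}}+2^{-\ell}\big),\tag{10}$$

$$\sum_{\ell=1}^L2^\ell\,\mathbb E|f_\ell(t,\theta)-f_{\ell-1}(t,\theta)|^2\le CL.\tag{11}$$

*Proof.* Directly from the definition of $F$,

$$|F(s,s';\theta)-F(r,r';\theta)|\le Cx_*\|\theta\|_\infty\{|x(s)-x(r)|+|x(s')-x(r')|\}+Cx_*^2\{|s-r|+|s'-r'|\}.\tag{12}$$

Let $I(t)=\int_0^tb\,dB$. Over an interval of length $2^{-\ell}$, the drift moves $Y$ by at most $\kappa x_*2^{-\ell}$. On such an interval, the probability that $I$ moves more than $u$ from its starting value is at most $2\exp\{-u^22^\ell/(2\kappa^2)\}$. A union bound over the dyadic intervals gives

$$\Big\|\sup_{|s-r|\le2^{-\ell}}|x(s)-x(r)|\Big\|_2\le C\sqrt{\ell2^{-\ell}}.$$

Since $|T_\ell-T_\infty|\le2^{-\ell}$, inequality (12) proves (10).

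Using the same bound level by level in (11) would lose a factor of $L$. The loss is avoided because no time is preceded by extreme increments on all scales at once. Define

$$G(s)=\sum_{\ell=1}^L2^\ell\{I(\lfloor s\rfloor_\ell)-I(\lfloor s\rfloor_{\ell-1})\}^2.$$

For fixed $s$, these increments are over consecutive intervals with disjoint interiors. The $\ell$th is conditionally sub-Gaussian with variance proxy $\kappa^22^{-\ell}$. Successive conditioning therefore gives $\mathbb E\exp\{G(s)/(4\kappa^2)\}\le2^{L/2}$.

Now $G(s)$ depends only on $\lfloor s\rfloor_L$, and $G(1)=0$. Hence $\mathbb E\exp\{\max_sG(s)/(4\kappa^2)\}\le2^{3L/2}$, which implies $\|\max_sG(s)\|_2\le CL$.

Finally, $T_\ell=\lfloor T_L\rfloor_\ell$ and $\lfloor t\rfloor_\ell\wedge T_\ell=\lfloor t\wedge T_L\rfloor_\ell$. By (12), the left side of (11) is at most $C\,\mathbb E[x_*^2\{\max_sG(s)+x_*^2\}]\le CL$. ∎

### C.2 The pilot equations

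Let $\mathbb P$ be the average over either pilot, and set $\rho=\sqrt{k2^{-k}}$. For a function $u$ on the level-$k$ grid with $u(1)=0$, and for $t\in\mathcal T$, define

$$(\mathcal Au)(t)=-\mathbb Pf_k(t,u)=\hat S(t)u(t)-\mathbb P[1\{t<T_k<1\}\,x(t)x(T_k)^\top u(T_k)],$$

where $\hat S(t)=\mathbb P[1\{T_k>t\}x(t)x(t)^\top]$. Put $\nu(t)=\mathbb P[x_*^21\{T_k=t\}]$.

**Lemma 3.** *Outside an event of probability at most $C\rho^2$, determined by that pilot, $\mathcal A$ is invertible, $\sum_{s\in\mathcal T}\nu(s)\le C$, and*

$$|(\mathcal A^{-1}r)(t)|\le C\Big\{|r(t)|+\sum_{s\in\mathcal T}|r(s)|\nu(s)\Big\}\quad\text{for all }r\text{ and }t.\tag{13}$$

*Proof.* Condition 3 gives $\mathbb E\hat S(t)\succeq\kappa^{-1}I$. By the Nemirovski and Chebyshev inequalities, with probability at least $1-C\rho^2$ we have $\hat S(t)\succeq(2\kappa)^{-1}I$ for all $t\in\mathcal T$, and also $\mathbb Px_*^2\le C$.

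On this event $\mathcal A$ is block triangular with invertible diagonal blocks. If $\mathcal Au=r$, then

$$|u(t)|\le2\kappa|r(t)|+2\kappa\sum_{s>t}|u(s)|\nu(s).$$

Multiply by $\nu(t)$ and iterate backward in $t$ to obtain

$$\sum_s|u(s)|\nu(s)\le2\kappa\prod_s\{1+2\kappa\nu(s)\}\sum_s|r(s)|\nu(s)\le C\sum_s|r(s)|\nu(s).$$

Substituting this into the preceding inequality proves (13). ∎

### C.3 Upper bounds in Theorem 4

Step 3 of the estimator is a one-step correction with sample splitting, as in [22]. Let $\mathcal A',\mathcal A''$ be the operators for the two pilots, and let $E',E''$ be the events on which Lemma 3 holds. Because of truncation, their complements add at most $C\rho^2$ to the risk.

**The preliminary fit.** On $E'$ we have $\mathcal A'(\bar\theta-\theta_0)=\mathbb P'f_k(\cdot,\theta_0)$. By (9), (10) and Nemirovski's inequality,

$$\mathbb E\max_{t\in\mathcal T}|\mathbb P'f_k(t,\theta_0)|\le C\rho.$$

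Put $u=\tilde\theta-\theta_0$. The linear interpolant of $\theta_0$ belongs to $\Theta$, so $\|u\|_\infty\le2\max_{\mathcal T}|\bar\theta-\theta_0|+C2^{-k}$. By (13),

$$\mathbb E[1_{E'}\|u\|_\infty]\le C\rho.\tag{14}$$

Since $\rho\le CN^{-1/4}\sqrt{\log N}$, the first pilot alone proves the upper bound in (b), using the $W$ coordinate of $\tilde\theta(0)$. It uses a single schedule, so the bound also holds when dropout depends on the schedule.

**The corrected fit.** By (9) and linearity in $\theta$, on $E'\cap E''$ we have

$$\tilde\theta+\hat u-\theta_0=(\mathcal A'')^{-1}(r_1+r_2)\quad\text{on }\mathcal T,$$

where

$$r_1(t)=\mathbb Ef_\infty(t,u)-\mathbb P''f_k(t,u),\qquad r_2(t)=\hat\Psi(t)-\mathbb Ef_\infty(t,\tilde\theta).$$

The expectations in these definitions, and in the next two displays, hold the first pilot fixed.

Nemirovski's inequality and (10) give

$$\mathbb E\max_t|r_1(t)|\le C(\rho\|u\|_\infty+2^{-k}).$$

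By (13) and (14), the contribution of $r_1$ to the risk is at most $C\rho^2$.

The mean of $\hat\Psi(t)$ telescopes to $\mathbb Ef_L(t,\tilde\theta)$. Independence of the cohorts, (10) and (11) show that, for every $t$,

$$\mathbb E|r_2(t)|^2\le CL2^{-L}+C2^{-L}+L2^{-L}\sum_{\ell=1}^L2^\ell\,\mathbb E|f_\ell(t,\tilde\theta)-f_{\ell-1}(t,\tilde\theta)|^2\le CL^22^{-L}.$$

The second pilot, which determines the weights $\nu$ in (13), is independent of $r_2$. This pointwise bound therefore suffices, and $r_2$ contributes at most $CL2^{-L/2}$ to the risk.

Since $\rho^2=(L/2)2^{-L/2}$ and $N/24<2^L\le N$, the total risk is at most $C(\log N)/\sqrt N$. ∎

### C.4 Lower bounds in Theorem 4

We may condition on the schedules. In both constructions, $X$ and $Y(0)$ have independent standard normal coordinates and are independent of everything else. Write $y(t)=Y(t)-Y(0)$. We will have $\mathbb Ey(t)^2\le2$ and $P(D>1\mid W)\ge e^{-2}$.

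These properties imply condition 3 for large $\kappa$. Indeed,

$$\mathbb E\big[1\{D>1\}\{\alpha+\alpha'W+\beta^\top X+\beta'Y(t)\}^2\big]=\mathbb E\big[1\{D>1\}\{|\beta|^2+\beta'^2+(\alpha+\alpha'W+\beta'y(t))^2\}\big].$$

The right side controls $|\beta|^2+\beta'^2$, and then $\alpha^2+\alpha'^2$ by the triangle inequality.

#### Part (a)

Under $P_0$, let $y$ be standard Brownian motion and let $D$ be an independent exponential variable with rate $1$. Put $\eta=N^{-1/4}$ and $\lambda=\log(1/\eta)$, and define

$$w(s)=\frac{1\{\eta\le s\le1\}}{\lambda s},\qquad h(t)=\int_0^tw(t-s)\,dy(s).$$

Integration by parts expresses $h(t)$ as a function of the path up to time $t$.

Under $P_1$, control subjects are unchanged. For treated subjects, $y$ has drift $\vartheta\in(0,1]$ and the dropout hazard is $1+\chi(t)$, where $\chi(t)$ is $\vartheta h(t)$ truncated to $[-1,1]$. Both laws belong to $\mathcal P$, and their effects differ by $\vartheta$. All expectations below are under $P_0$.

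**The likelihood ratio.** Write $T=D\wedge1$. If a treated subject were watched continuously until $T$, the likelihood ratio would be $\Lambda=e^{A}(1+A')$, where

$$A=\vartheta y(T)-\tfrac12\vartheta^2T-\int_0^T\chi(t)\,dt,\qquad A'=1\{D\le1\}\chi(T).$$

The variable $h(t)$ is normal with variance at most $1/\eta$, and $|\chi-\vartheta h|\le\vartheta^2h^2$. Since $T$ is independent of $y$, every fixed $L^q$ norm of $A$ and of $A'$ is $O(\vartheta/\sqrt\eta)$. Also $|A|\le|y(T)|+2$, and

$$|\Lambda-1-A-A'|\le e^{|A|}(A^2+|AA'|).$$

Consequently,

$$\|\Lambda-1-\vartheta\dot\Lambda\|_2\le C\vartheta^2/\eta,\qquad\dot\Lambda=\Big\{y(T)-\int_0^Th(t)\,dt\Big\}+1\{D\le1\}h(T).\tag{15}$$

**The first term of $\dot\Lambda$.** By the stochastic Fubini theorem,

$$y(t)-\int_0^th(s)\,ds=\frac1\lambda\int_0^t\log\frac1{\max(t-s,\eta)}\,dy(s).$$

Its variance is at most $\lambda^{-2}\int_0^1\log^2s\,ds=2/\lambda^2$.

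**The second term of $\dot\Lambda$.** Suppose the subject's visits are $s_1<\dots<s_J$. Put $s_0=0$ and $\Delta_j=s_j-s_{j-1}$. Given $D=t\le1$, the conditional mean of $h(t)$ given the recorded outcomes has variance

$$\sum_{j:s_j<t}\frac1{\Delta_j}\Big(\int_{s_{j-1}}^{s_j}w(t-s)\,ds\Big)^2\le\frac1{\lambda^2}\sum_{j:s_j<t}\frac1{\Delta_j}\log^2\Big(1+\frac{\Delta_j}{t-s_j}\Big).$$

Integrate against the density of $D$, which is at most one. Wherever it is placed, each visit contributes at most

$$\lambda^{-2}\int_0^\infty\log^2(1+1/s)\,ds\le C/\lambda^2.$$

**Combining subjects.** The likelihood ratio for the recorded data, including the dropout time, is the conditional mean of $\Lambda$. By (15) and the two bounds above, its chi-square divergence is at most

$$C\vartheta^2J/\lambda^2+C\vartheta^4/\eta^2.$$

There are at most $N$ visits and at most $N$ subjects. With $\vartheta=c_0\lambda/\sqrt N$, the divergences sum to at most $Cc_0^2+Cc_0^4\lambda^4N^{-1/2}$.

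For a small constant $c_0$ this sum is below $\log2$. The joint chi-square divergence is then at most one, so the total variation distance is at most $1/2$. The two-point bound gives a risk of at least $\vartheta/4$, which has order $(\log N)/\sqrt N$. ∎

#### Part (b)

Let $\vartheta=\tfrac12N^{-1/4}$, and take $y(t)=\pm\vartheta Wt+B(t)$ in the two trials. Control subjects never drop out.

Consider a treated subject with $J\le1/(4\vartheta^2)$ scheduled visits. At each visit, let this subject stay and be measured with probability $\min\{1,\exp(\mp2\vartheta\,\Delta y)\}$, where $\Delta y$ is the change since the previous visit. The retained increment then has the same subdensity in both trials, namely the minimum of the two normal densities. So the subject's data have the same law in both. The probability of ever leaving is at most

$$\sum_j\{2\Phi(\vartheta\sqrt{\Delta_j})-1\}\le\vartheta\sqrt J\le\tfrac12.$$

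Let subjects with more visits never drop out. There are at most $4\vartheta^2N$ of them, and each contributes Kullback–Leibler divergence at most $2\vartheta^2$. The total is at most $8\vartheta^4N=1/2$. Pinsker's inequality and the two-point bound give a risk of at least $\vartheta/2=N^{-1/4}/4$.

This proves the bound for every design when dropout may depend on the schedule. Under a common nonrandom schedule, all subjects follow the same rule, so each of the two trials is described by a single member of $\mathcal P$. ∎
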